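# How Much Can Waiting Save? Sharp Limits on Spot Instance Savings with One and Several Queue Slots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider jobs that wait for spot instances under an average delay constraint, in the model of Bhuyan, Bhatia, Kodialam and Lakshman. Each job uses only the queue length on arrival to decide whether to join and how long to wait. With Poisson spot arrivals of rate $\mu$, a delay budget $\delta$ places at most a fraction $\mu\delta$ of the jobs on spots. We ask by what factor other spot processes of the same rate allow this to be exceeded. With one queue slot and any stationary job stream independent of the spots, the factor is at most $2$, and this is sharp. For Poisson jobs and renewal spots at load $\rho$, the largest factor remains $2$ with any number of slots if $\rho\le 1/3$. With a fixed number $K\ge2$ of slots it is asymptotic to $(1-1/K)\rho/\ln\rho$ as $\rho\to\infty$, and it never exceeds $\rho/\ln(1+\rho/2)$. In particular, two slots can save unboundedly many times more than one, even at low target delay.

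## I. Introduction

Spot instances are cheap, but a job must be waiting when one appears. Bhuyan et al. [1] model this trade-off as a queue in which jobs arrive at rate $\lambda$ and spots at rate $\mu$. A job costs $1$ on a spot and $k>1$ on an on-demand instance, and the average delay may not exceed $\delta$. Their policies are simple: a job looks at the queue length, decides whether to join, and sets a timeout. For small $\delta$, Theorem 2 of [1] states that one queue slot is optimal and that the optimal cost is
$$k-(k-1)\mu\delta, \tag{1}$$
for all renewal job and spot processes.

The derivation of (1) identifies the probability that a spot finds the queue empty with the fraction of time the queue is empty. These agree for Poisson spots [2], but not in general. A scheduler that watched the spots could exploit the difference by queueing jobs just before a spot is due. The policies of [1] never observe the spots directly, and they remember nothing once the queue empties. *How much can such a policy still gain from the timing of the spots?*

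We write the cost of a policy with average delay $\delta$ as $k-(k-1)G\mu\delta$ and call $G$ its *gain*. Formula (1) corresponds to $G=1$. Let $\rho=\lambda/\mu$.

***Main Contributions:*** With one slot, the gain is at most $2$ for every stationary job stream independent of the spots, and $2$ is attained (Theorem 1).

For Poisson jobs, every policy in the class has gain at most $\rho/\ln(1+\rho/2)$ (Theorem 2). If the spots are also renewal, the bound $2$ holds for any number of slots when $\rho\le1/3$, and at every load for policies without timeouts (Theorem 3).

At high load, a deterministic timeout lets the queue detect bursts of spots (Theorem 4). For Poisson jobs and fixed $K\ge2$, the largest gain over renewal spot laws and $K$-slot policies is asymptotic to $(1-1/K)\rho/\ln\rho$ (Corollary 1). On the resulting instances, two slots save $\Omega(\rho/\ln\rho)$ times more than both the single-slot policy and the three-phase policy of [1], inside the low-delay regime (Corollary 2). With general renewal jobs, the gain of two slots is unbounded at every load (Corollary 3).

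Thus neither (1) nor the optimality of one slot extends to general renewal spots. Our bounds are sharp over all spot laws of a given rate. We do not compute the best policy for a prescribed law.

## II. Model and Preliminaries

### A. Analytical model

Spots arrive at times $s_1<s_2<\cdots$. With $s_0=0$, the gaps $S_i=s_i-s_{i-1}$ are positive and have mean $1/\mu$. They may be dependent, and we speak of *renewal spots* when they are IID. Jobs form a stationary simple point process of rate $\lambda$, independent of the spots. The queue length $Q(t)$ is right-continuous, with $Q(0)=0$.

Throughout, a *policy* is a member of the class of [1]. A job that finds $\ell$ jobs waiting joins with probability $q_\ell$. If it joins, it independently draws a maximal wait time distributed as $X_{\ell+1}\in(0,\infty]$. A job that does not join, or whose wait time expires, goes to an on-demand instance. A spot instantly serves the oldest waiting job, and is lost if there is none. A policy has *$K$ slots* if $q_\ell=0$ for $\ell\ge K$, and $K=\infty$ means no restriction.

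We attach all random choices to the jobs as IID marks, so that $Q$ is a function of the spots and the marked jobs. By stationarity, almost surely no job arrives or expires exactly at a spot time.

### B. Cost and delay per job

For a horizon of $n$ spots we use the following averages.

| Notation | Definition | Meaning |
|---|---|---|
| $u_n$ | $\frac1n\sum_{i\le n}\mathbb P(Q(s_i-)>0)$ | fraction of spots used |
| $v_n$ | $\frac\mu n\,\mathbb E\int_0^{s_n}\mathbf 1\{Q(t)>0\}\,dt$ | fraction of time busy |
| $L_n$ | $\frac\mu n\,\mathbb E\int_0^{s_n}Q(t)\,dt$ | mean queue length |

With $u=\limsup u_n$ and $L=\limsup L_n$, the cost and delay per job are
$$\mathbb E[C]=k-(k-1)\,u/\rho,\qquad \mathbb E[T]=L/\lambda .$$
In steady state these are Theorem 1 of [1] and Little's law. The gain is $u/L$. A bound $u\le GL$ therefore means that
$$\mathbb E[T]\le\delta\quad\Longrightarrow\quad \mathbb E[C]\ge k-(k-1)G\mu\delta .$$
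We prove each upper bound for every fixed $n$, and drop the subscript $n$ in those proofs.

Let $G_K(\rho)$ be the supremum of the gain for Poisson jobs at load $\rho$, over all renewal spot laws and all $K$-slot policies with $0<L<\infty$.

### C. The spot-free queue

Run the policy from an empty queue with no spots at all. Let $b(t)$ be the probability that this *spot-free queue* is nonempty at time $t$. Put $p(t)=1-b(t)$ and $B(t)=\int_0^tb$.

**Lemma 1.** *Let $Y,Y'\ge0$ be IID with finite mean. Then*
$$\mathbb E[Y]\;\mathbb E[b(Y)]\le 2\,\mathbb E[B(Y)]-\Delta, \tag{2}$$
*with $\Delta=0$ in general. For Poisson jobs, (2) holds with $\Delta=\mathbb E\big[p(Y)B((Y'-Y)^+)\big]\ge 0$.*

Timeouts can make $b$ oscillate, so the proof uses a triangle inequality in place of monotonicity.

*Proof.* Feed the same marked jobs to two spot-free queues, started empty at times $0$ and $s$. If the first is empty at time $s$, they agree afterwards. By stationarity, $|b(s+t)-b(t)|\le b(s)$. Hence
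$$b(s)\le b(r)+b(|r-s|)\qquad(r,s\ge0). \tag{3}$$
Fix $s\le t$. Integrate (3) over $r\in[0,t]$. Then integrate (3), with $t$ in place of $s$, over $r\in[0,s]$. This gives
$$t\,b(s)\le B(s)+B(t)+B(t-s),\qquad s\,b(t)\le B(s)+B(t)-B(t-s).$$
Adding the two,
$$t\,b(s)+s\,b(t)\le 2B(s)+2B(t). \tag{4}$$

For Poisson jobs and $r\ge s$, restarting at time $r-s$ shows that $b(r)\ge p(r-s)b(s)$. Equivalently,
$$b(s)\le b(r)+b(r-s)-p(s)b(r-s).$$
Using this for $r\in[s,t]$ in the first integral subtracts $p(s)B(t-s)$ from the right side of (4).

Finally, take $s=\min(Y,Y')$ and $t=\max(Y,Y')$, take expectations, and divide by two. ∎

## III. Savings with a Single Slot

**Theorem 1.** *For every stationary job stream and every independent spot process as above, a one-slot policy satisfies $u\le2L$. If $\mathbb E[T]\le\delta$, then*
$$\mathbb E[C]\ge k-2(k-1)\mu\delta .$$
*For $\rho\le1$ and $\delta\le1/(2\mu)$, equality is attained with periodic jobs and periodic spots. For Poisson jobs, $G_1(\rho)=2$ for every $\rho>0$.*

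A job that arrives at a random time waits half a period for a periodic spot. The theorem says that no combination of spot law, job stream and wait-time distribution does better with one slot.

*Proof.* A one-slot queue is empty after every spot. Given the spots, it therefore evolves within each gap as the spot-free queue. Let $I$ be independent and uniform on $\{1,\dots,n\}$, and put $Y=S_I$. Then $u=\mathbb E[b(Y)]$, $L=\mu\,\mathbb E[B(Y)]$ and $\mathbb E[Y]=1/\mu$. Lemma 1 gives $u\le2L$.

For sharpness, take $S_i=1/\mu$, $q_0=q$ and $X_1=\infty$. Suppose the jobs are periodic with a uniform phase and $\rho\le1$. Then $b(t)=q\lambda t$ on $[0,1/\mu]$, so $u=2L$ and $\mathbb E[T]=q/(2\mu)$. For Poisson jobs, $b(t)=1-e^{-q\lambda t}$, and $u/L\to2$ as $q\to0$. ∎

## IV. Limits on Savings with Several Slots

In this section the jobs are Poisson. With several slots the queue can survive a spot, and so carry information from one gap to the next.

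### A. A bound for every load

**Theorem 2.** *For Poisson jobs, any independent spot process as above, any $K$-slot policy with $1\le K\le\infty$, and any $\eta\in(0,1]$,*
$$u\le\frac{\rho\,\big(1-\frac{1-\eta}{K}\big)}{\ln(1+\eta\rho/2)}\;L. \tag{5}$$
*In particular, every policy with $\mathbb E[T]\le\delta$ satisfies*
$$\mathbb E[C]\ge k-(k-1)\,\frac{\lambda\delta}{\ln\big(1+\frac{\lambda}{2\mu}\big)} .$$

The proof balances two kinds of waiting. After the queue empties, catching another spot is costly (Lemma 2). Keeping the queue from emptying requires jobs to wait behind one another (Lemma 3).

Let $\tau_i\in[0,\infty]$ be the time from $s_{i-1}$ until the queue would first be empty if no further spots came. Thus $\tau_i=0$ exactly when $Q(s_{i-1})=0$. With $I$ uniform as before, write $(S,\tau)=(S_I,\tau_I)$ and $Y=(S-\tau)^+$. Define
$$J=\mathbb P(\tau>0),\qquad M=\mathbb P(\tau\ge S),\qquad R=\mu\,\mathbb E[\min(S,\tau)],$$
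$$F=\mathbb E[b(Y)],\qquad V=\mu\,\mathbb E[B(Y)],\qquad Z=\mathbb P\big(Q(s_I-)=1\big).$$
Here $Z$ is the fraction of spots that serve a job and leave the queue empty.

**Lemma 2.** *We have $u=M+F$, $v=R+V$ and $J\le u-Z$. With $\Delta$ as in Lemma 1,*
$$Z\le F\le 2V+FR-\mu\Delta\le2v. \tag{6}$$

*Proof.* Condition on the spots. If $\tau_i\ge S_i$, the queue is busy throughout gap $i$ and spot $i$ is used. Otherwise the queue empties at the stopping time $s_{i-1}+\tau_i$, and runs as a fresh spot-free queue for the rest of the gap. This proves the two identities.

Since $\mu\,\mathbb E[Y]=1-R$, Lemma 1 gives $(1-R)F\le2V-\mu\Delta$. Together with $F\le1$, this proves the last two inequalities of (6).

A gap starts with a nonempty queue only if the preceding spot served a job and left another waiting. Hence $M\le J\le u-Z$, and so $F=u-M\ge Z$. ∎

**Lemma 3.** *For every $\theta\ge0$,*
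$$\theta u\le\rho\,(L-v)+(e^\theta-1)Z. \tag{7}$$

*Proof.* Condition on all the spots. Service is in order of arrival, and maximal wait times are fixed on arrival. So the time and manner of a job's departure are determined by the marked jobs up to and including itself.

Fix $i$, and let $\alpha$ be the arrival time of the job served by spot $i$, with $\alpha=\infty$ if the spot is lost. By the previous paragraph, $\alpha$ is a stopping time of the marked job process. If $Q(s_i)>0$, let $O_i$ be the age at time $s_i$ of the oldest remaining job. Otherwise put $O_i=0$. Let $z_i=\mathbb P(\alpha<\infty,\,Q(s_i)=0)$.

For $x>0$, put $\sigma=\max(\alpha,s_i-x)$ and consider the event
$$\{\alpha<\infty,\text{ and no job arriving in }(\alpha,\sigma]\text{ is still waiting after spot }i\}.$$
This event is determined at the stopping time $\sigma$, and it contains $\{\alpha<\infty,\,O_i<x\}$. Given the event, with probability at least $e^{-\lambda x}$ no job arrives in $(\sigma,s_i]$, and then $Q(s_i)=0$. Therefore
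$$\mathbb P(\alpha<\infty,\,O_i<x)\le e^{\lambda x}z_i .$$
It follows that
$$\lambda\,\mathbb E[O_i]\ge\lambda\int_0^{\theta/\lambda}\big(\mathbb P(\alpha<\infty)-e^{\lambda x}z_i\big)\,dx=\theta\,\mathbb P(\alpha<\infty)-(e^\theta-1)z_i .$$

During $(s_i-O_i,s_i)$, the job served by spot $i$ has another job behind it. At time $t$, exactly $(Q(t)-1)^+$ jobs have a job behind them. Hence
$$\sum_{i\le n}O_i\le\int_0^{s_n}(Q(t)-1)^+dt .$$
Summing over $i$, averaging over the spots and dividing by $n$ gives (7). ∎

*Proof of Theorem 2.* Take $\theta=\ln(1+\eta\rho/2)$. By (6) and (7),
$$\theta u\le\rho(L-v)+\eta\rho v=\rho\big(L-(1-\eta)v\big).$$
Since $v\ge L/K$, this proves (5). The cost bound is the case $\eta=1$. ∎

### B. When the factor two persists

The bound $\rho/\ln(1+\rho/2)$ tends to $2$ as $\rho\to0$, but always exceeds $2$. For renewal spots the exact value $2$ holds on a whole interval of loads.

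**Theorem 3.** *For Poisson jobs and renewal spots, a policy with any number of slots satisfies $u\le2L$ in each of the following cases:*

*(a) all maximal wait times are infinite;*

*(b) $\rho\le1/3$.*

Part (a) covers the three-phase policy of [1, Theorem 4]. The idea in part (b) is that extra slots pay off only through short gaps. Short gaps also create the slack $\Delta$ in Lemma 1, and at light load the slack is the larger effect.

*Proof.* For renewal spots, $\tau$ is independent of $S$.

(a) Here $\tau\in\{0,\infty\}$, so $M=J=R$. Lemma 2 gives $u=R+F\le2R+2V\le2L$.

(b) Choose the time unit so that $\mu=1$ and $\lambda=\rho\le1/3$. We may assume $u>0$. Each used spot consumes a job, so $F\le u\le1/3$. By Lemma 2,
$$u-2L=M+F-2R-2V-2(L-v)\le\Big(M-\tfrac53R\Big)-2(L-v)-\Delta. \tag{8}$$
Put $\kappa=\mathbb E[(1-\tfrac53S)^+]\le1$ and $j=1-Z/u\in[0,1]$, so that $J\le ju$. By independence,
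$$M-\tfrac53R=\mathbb E\big[\mathbf 1\{\tau\ge S\}-\tfrac53\min(S,\tau)\big]\le J\kappa\le ju\kappa .$$
The power series of $(1-j)e^j$ shows that $(e^j-1)(1-j)\le j-j^2/2$. So Lemma 3 with $\theta=j$ gives $\rho(L-v)\ge uj^2/2$, and hence $2(L-v)\ge3u\kappa j^2$. Now (8) becomes
$$u-2L\le u\kappa\,(j-3j^2)-\Delta .$$
If $j\ge1/3$ we are done. Otherwise $J\le1/9$ and $F\ge Z\ge2u/3$. Since $j-3j^2\le1/12$, it suffices to prove $\Delta\ge u\kappa/12$.

We first bound $B$ from below. Let $\beta$ be the length of a spot-free busy period, and put $\varphi(t)=\lambda q_0\,\mathbb E[\min(\beta,t)]$. This function is concave and nondecreasing, with $\varphi(0)=0$. Decomposing according to the start of the current busy period gives
$$b(t)=\lambda q_0\int_0^tp(t-r)\,\mathbb P(\beta>r)\,dr .$$
Since $e^{-\lambda r}\le p(r)\le1$, we get $e^{-\lambda t}\varphi(t)\le b(t)\le\varphi(t)$. Jensen's inequality and $\mathbb E[Y]\le1$ give $F\le\varphi(1)$. For $t\le1$ we thus have $b(t)\ge e^{-1/3}t\varphi(1)\ge\frac23Ft$, and so $B(t)\ge Ft^2/3$.

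Moreover, $B$ is superadditive. Indeed, restarting at the first empty instant after $s$ shows that the expected idle time in $[s,s+t]$ is at most that in $[0,t]$. Hence, for all $t\ge0$,
$$B(t)\ge\tfrac F3\big(\lfloor t\rfloor+(t-\lfloor t\rfloor)^2\big)\ge\tfrac F3\big(t-\tfrac14\big).$$

In the expectation defining $\Delta$, keep only the event on which both copies of $\tau$ vanish and $S\le3/5$. On it, $(Y,Y')=(S,S')$. Using $p(S)\ge1-S/3$ and $\mathbb E[S']=1$,
$$\Delta\ge(1-J)^2\,\frac F3\;\mathbb E\Big[\mathbf 1\{S\le\tfrac35\}\big(1-\tfrac S3\big)\big(\tfrac34-S\big)\Big]\ge(1-J)^2\,\frac{F\kappa}4 .$$
The last step uses $(1-S/3)(1-4S/3)\ge1-5S/3$. Therefore $\Delta\ge\frac{64}{81}\cdot\frac{u\kappa}6\ge\frac{u\kappa}{12}$. ∎

## V. Attaining the Limit at High Load

### A. A queue that detects bursts

**Theorem 4.** *Fix an integer $K\ge2$ and let the jobs be Poisson. There is a constant $c_K$ such that the following holds for all sufficiently large $\rho$ and every $\delta>0$. There exist renewal spots with a two-point gap law of mean $1/\mu$, and a $K$-slot policy with one deterministic maximal wait time, such that $\mathbb E[T]\le\delta$ and*
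$$u\ge\min\left\{1-\frac2{\ln\rho},\ \ \frac{\rho\,\lambda\delta}{\frac K{K-1}\ln\rho+c_K\ln\ln\rho}\right\}.$$
*The gap law and the policy may depend on $K$, $\rho$ and $\delta$.*

Together with (5) and $u\le1$, this determines the best case to first order at every $\delta$.

The construction has parameters $a\in(1,\rho)$, $q\in(0,1]$ and $\varepsilon\in(0,1)$. Put $g=a/\lambda$.

- **Spots.** A gap equals $g$ with probability $1-\varepsilon$ and $H$ with probability $\varepsilon$, where $(1-\varepsilon)g+\varepsilon H=1/\mu$. For small $\varepsilon$, long periodic bursts alternate with long outages.
- **Policy.** Take $q_0=q$, $q_1=\dots=q_{K-1}=1$, and maximal wait time $Kg$ for every job.

The construction works because serving jobs lengthens the busy period. In an outage, jobs that joined close together expire close together, and the jobs arriving in between have been turned away. In a burst, the spots free the slots one at a time, and each slot is quickly refilled. The proof shows that the number of jobs in a busy period is polynomial in $a$ in an outage and exponential in $a$ in a burst. A small $q$ then keeps the queue nearly empty in outages and occupied in bursts.

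*Proof.* Let $y$ and $L^{\rm per}$ be the steady-state fraction of spots used and the mean queue length when all gaps equal $g$. Let $L^{\rm free}$ be the steady-state mean of the spot-free queue.

*Step 1: separating bursts from outages.* An interval of length $Kg$ without job arrivals leaves the queue empty. Consider two copies of the queue that receive the same marked jobs and spots over a window of length $w$. Whatever their initial states, they agree at the end of the window except with probability at most
$$\gamma(w)=(1-e^{-Ka})^{\lfloor w/(Kg)\rfloor}. \tag{9}$$
Take a short gap preceded by $\lceil w/g\rceil$ short gaps. There the law of the queue is within $\gamma(w)$, in total variation, of the periodic steady state. In a long gap, after its first $w$ time units, the law is within $\gamma(w)$ of the spot-free steady state.

For fixed $w$, all but a fraction $O(\varepsilon)$ of the spots are covered by the first case. All but a fraction $O(\varepsilon)$ of the time is covered by one of the two cases. Short gaps occupy a fraction $(1-\varepsilon)\mu g$ of the time, where $\mu g=a/\rho$. Since $Q\le K$ and $w$ is arbitrary, as $\varepsilon\to0$ we have
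$$u\to y,\qquad L\to L^*:=\frac a\rho L^{\rm per}+\Big(1-\frac a\rho\Big)L^{\rm free}. \tag{10}$$

*Step 2: outages.* A spot-free busy period does not depend on $q$. It is a busy period of the $M/D/K/K$ loss system with offered load $Ka$. By Erlang's formula, which holds for any holding-time law of finite mean [3], that system has stationary probabilities $\pi_\ell=\pi_0(Ka)^\ell/\ell!$ for $0\le\ell\le K$. Its busy periods start at rate $\lambda\pi_0$. So the expected total waiting time in one busy period is
$$\frac{\sum_\ell\ell\pi_\ell}{\lambda\pi_0}=Kg\,\Gamma,\qquad\text{where }\ \Gamma=\sum_{\ell=0}^{K-1}\frac{(Ka)^\ell}{\ell!}\le e^Ka^{K-1}.$$
Under our policy, busy periods start at rate at most $\lambda q$. Hence
$$L^{\rm free}\le qaK\Gamma. \tag{11}$$

*Step 3: bursts.* When all gaps equal $g$, each admitted job is served by one of the next $K$ spots, before it expires. Little's law gives $L^{\rm per}\le(y/g)\,Kg=Ky$.

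Let $m$ be the expected number of jobs served in a busy period. A busy period lasts at most $mg$ on average, and an idle period lasts $1/(\lambda q)$ on average. The system regenerates at the end of each busy period, so $y\ge mg/(mg+1/(\lambda q))$. Equivalently,
$$qam\le\frac y{1-y}. \tag{12}$$
Combining (10), (11) and (12),
$$\frac{L^*}y\le\frac{Ka}\rho+\frac{K\Gamma}{m(1-y)}. \tag{13}$$

We now bound $m$. The position of the first job of a busy period within its gap has a decreasing density. A second job therefore arrives before the next spot with probability at least $1-(1-e^{-a})/a\ge1-1/a$.

If a spot leaves $N\ge1$ jobs, the next spot leaves $N'=\min(K,N+\xi)-1$ jobs, where $\xi$ is Poisson with mean $a$. For $z=e^{1-a}<1$ we have $\mathbb E[z^{\xi-1}]=e^{az-1}\le1$. Hence
$$\mathbb E[z^{N'}\mid N]\le z^N+z^{K-1}.$$
Start from $N\ge1$, and let $\zeta$ be the number of further spots until the queue empties. It has a geometric tail, so optional stopping gives $1\le z+z^{K-1}\mathbb E[\zeta]$. Thus
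$$m\ge(1-1/a)(1-e^{1-a})\,e^{(K-1)(a-1)}. \tag{14}$$

*Step 4: choice of parameters.* Take $a=\frac{\ln\rho}{K-1}+2\ln\ln\rho$. For large $\rho$, (14) gives $m\ge\frac12e^{1-K}\rho(\ln\rho)^{2(K-1)}$.

The queue lengths just after periodic spots form a finite Markov chain. It has a single recurrent class, and its transition probabilities are continuous in $q\in[0,1]$. So $y$ is continuous in $q$. It vanishes at $q=0$, and by (12) it exceeds $1-1/\ln\rho$ at $q=1$. Every value $y\in(0,1-1/\ln\rho]$ is therefore attained.

For these values, the last term of (13) is $O_K(1/\rho)$. Hence $L^*\le y\Lambda/\rho$, where
$$\Lambda=\tfrac K{K-1}\ln\rho+O_K(\ln\ln\rho)$$
does not depend on $y$. Choose $y=\min\{1-1/\ln\rho,\ \rho\lambda\delta/(\Lambda+1)\}$, so that $L^*<\lambda\delta$. By (10), a small enough $\varepsilon$ gives $L\le\lambda\delta$ and $u\ge\min\{1-2/\ln\rho,\ \rho\lambda\delta/(\Lambda+2)\}$. ∎

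**Remark 1.** For $K=2$, the variable $\zeta$ is geometric with mean $e^a$, so $m\ge(1-1/a)e^a$. Letting $q\to0$ in (13) gives, for every $a\in(1,\rho)$,
$$G_2(\rho)\ge\left[\frac{2a}\rho+\frac{2a(1+2a)}{a-1}\,e^{-a}\right]^{-1}.$$
The table evaluates this bound and that of Theorem 2.

| $\rho$ | $G_1(\rho)$ | Lower bound on $G_2(\rho)$ | Upper bound on $G_\infty(\rho)$ |
|---|---|---|---|
| 30 | 2 | 2.09 ($a=6$) | 10.9 |
| 100 | 2 | 5.06 ($a=6$) | 25.5 |
| 1000 | 2 | 42.9 ($a=9$) | 161 |

### B. Consequences

**Corollary 1.** *For Poisson jobs, renewal spots and each fixed integer $K\ge2$, as $\rho\to\infty$,*
$$G_K(\rho)=\frac{(1-1/K)\,\rho}{\ln\rho+O_K(\ln\ln\rho)},\qquad G_\infty(\rho)\sim\frac\rho{\ln\rho}.$$
*For each $2\le K\le\infty$ there is a critical load $\rho_K\in[1/3,30]$ such that $G_K(\rho)=2$ for $\rho<\rho_K$ and $G_K(\rho)>2$ for $\rho>\rho_K$.*

At high load, then, two slots already provide half of the largest possible gain.

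*Proof.* For the upper bound on $G_K$, take $\eta=1/\ln\rho$ in (5). For the lower bound, apply Theorem 4 with small $\delta$. The claim for $G_\infty$ follows from (5) with $\eta=1$, and from $G_\infty\ge G_K$ for every $K$.

The function $G_K$ is nondecreasing, because scaling down all the $q_\ell$ simulates a slower Poisson stream. Theorems 1 and 3 give $G_K=2$ on $(0,1/3]$, and Remark 1 gives $G_K(30)>2$. ∎

**Corollary 2.** *Let the jobs be Poisson with inter-arrival time $A$, let $\rho$ be sufficiently large, and let $\delta=3\ln\rho/(\lambda\rho)$. There are renewal spots for which $\delta$ lies in the low-delay range $\delta\le\mathbb P(A\le S)/\lambda$ of [1], and such that, subject to $\mathbb E[T]\le\delta$:*

*(a) some two-slot policy uses at least a fraction $1-2/\ln\rho$ of the spots;*

*(b) every one-slot policy, and every policy without timeouts, uses at most a fraction $6\ln\rho/\rho$.*

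*Proof.* Part (a) is Theorem 4 with $K=2$. In that construction $\mathbb P(A\le S)\ge1-e^{-a}\ge\lambda\delta$. Part (b) is the bound $u\le2\lambda\delta$ from Theorems 1 and 3(a). ∎

**Corollary 3.** *For every $\lambda,\mu>0$, the gain of two-slot policies is unbounded over stationary renewal jobs of rate $\lambda$ and renewal spots of rate $\mu$.*

So in the full $G/G/1$ setting of [1], at every load, the supremum of the gain is $2$ with one slot and infinite with two.

*Proof.* By Theorem 4, the construction achieves any prescribed gain with $K=2$ and Poisson jobs of some rate $\lambda'>\lambda$. Take an independent stationary on/off Markov chain that is on with probability $\lambda/\lambda'$, and delete the jobs that arrive while it is off. The remaining stream is stationary with rate $\lambda$. It is renewal because the chain is on at each of its arrivals.

Fix $w>Kg$. If the chain has been off for the last $w$ time units, the queue is empty. If it has been on for that long, the queue agrees with the original one except with probability $\gamma(w)$, by (9). Let the switching rates tend to zero, and then let $w\to\infty$. Both $u$ and $L$ converge to $\lambda/\lambda'$ times their original values, so the gain converges to the original gain. ∎

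## VI. Related Work

The model and the policy class are from [1]. Wu et al. [4] and Bhuyan et al. [5] schedule a single job with a hard deadline, where the comparison of spot averages with time averages does not arise.

That comparison is classical in queueing theory. Wolff [2] proved equality for Poisson observers. Niu [6] obtained inequalities for NBUE or NWUE gaps, when the observed process is monotone between observations. Peköz, Ross and Seshadri [7] bounded the total variation distance between the two averages in terms of the inter-arrival law. Our bounds are multiplicative, require no aging assumption, and allow the non-monotone paths that timeouts produce.

For Poisson jobs, $p$ is a $p$-function in the sense of Kingman [8], and the pointwise inequalities used in Lemma 1 are standard in that theory. The case $\Delta=0$ of Lemma 1 also follows from (3) and a known fact about reflected random walk: the equilibrium law of $Y$ is invariant under $x\mapsto|x-Y|$. This fact goes back to Feller and Knight; see [9, Lemma 4.2]. The outage estimate uses Sevastyanov's insensitivity theorem [3].

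Hassin and Ravner [10] show that an explicit admission timer can improve welfare by an unbounded factor in an unobservable $M/M/1$ queue. Our policies have no memory while the queue is empty. Their gain comes from the state of the waiting jobs, which records the recent presence of spots.

## VII. Final Thoughts

A one-slot policy can at most double the savings in (1). For Poisson jobs and renewal spots, additional slots leave this limit unchanged at light load and raise it to order $\rho/\ln\rho$ at high load. In the latter regime spots can serve only a fraction $1/\rho$ of the jobs, so the large factor applies to the savings and not to the total cost.

We have not determined the critical loads $\rho_K$, or the exact value of $G_K(\rho)$ at moderate load. It would also be useful to know how much of the gain survives when the spots within a burst are only approximately periodic.
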